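\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rJ}{\mathrm{J}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{The Exact Threshold in the Expansion Paradox\\ for Weak Entropic Curvature}
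\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{expansion paradox} of Caich and Abbahaddou states that sparse graphs whose weak entropic curvature $\kappa_w$ is at least $a>0$ at most vertices have a positive proportion of their eigenvalues near $1$. We find exactly how far $a$ can be lowered. For graphs of average degree at most $\bar d>2$, the conclusion holds if and only if
\[
a>2\log\bigl(1-1/\lceil \bar d/2\rceil\bigr),
\]
a strictly negative number. We prove (i) the paradox above this threshold, without the $\deg\log\deg$ moment condition of earlier work, (ii) a lower bound on the proportion of eigenvalues near $1$ that tori match up to a logarithmic factor, and (iii) the existence of bounded-degree expanders at the threshold. We also show that an expander with $\kappa_w\ge0$ has \emph{minimum} degree at least logarithmic in its size, which is the optimal order.
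\end{abstract}

\section{Introduction}\label{sec:intro}

Two remedies are commonly proposed for bottlenecks in Graph Neural Networks (GNNs). One is to rewire the graph so as to remove negative curvature~\cite{topping}, and the other is to pass messages along a sparse expander~\cite{deac}. Salez~\cite{salez} proved that, for the Ollivier and Bakry--\'Emery curvatures, the two goals conflict.

Caich and Abbahaddou~\cite{CA} considered this conflict for the weak entropic curvature $\kappa_w$, a two-hop quantity that certifies displacement convexity of entropy~\cite{samson,RS}. Their Expansion Paradox assumes that the average of $\deg\log\deg$ is bounded and that $\kappa_w\ge a>0$ outside a vanishing fraction of the vertices. It concludes that, for each $\rho<1$, a non-vanishing fraction of the eigenvalues of the lazy random walk is at least $\rho$. \emph{This leaves open whether expanders can have $\kappa_w\ge0$, how negative their curvature must be, and how large the fraction is.}

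This paper determines the critical curvature for every average degree above $2$. The answer is a step function, because the obstruction is an integer: the number of directions in which shortest paths leave a vertex. When $\kappa_w>-2\log(1+1/k)$, a set of $k$ directions cannot grow to $k+1$ directions along each of its members, so it reaches only polynomially many vertices. On the other hand, the average number of directions between nearby vertices is at most half the average degree.

The results are as follows.
\begin{itemize}
\item \textbf{Cone Growth (Section~\ref{sec:curv}):} Above the negative level $-2\log(1+1/k)$, any $k$ directions reach at most $\binom{r+k}{k}$ vertices within distance $r$, whatever the degrees (Theorem~\ref{thm:cone}).
\item \textbf{Sharp Expansion Paradox (Section~\ref{sec:paradox}):} Above the same level, the paradox holds for average degree up to $2k+2$. Below $2k+2$, the proportion of eigenvalues in $[1-\eps,1]$ is at least $\eps^{k/2+o(1)}$, and this exponent is optimal (Theorem~\ref{thm:main}). Non-negatively curved expanders need logarithmic minimum degree (Theorem~\ref{thm:size}).
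\item \textbf{Critical Expanders (Section~\ref{sec:critical}):} There are bounded-degree expanders with $\kappa_w\ge-2\log(1+1/k)$ and average degree arbitrarily close to $2k$ (Theorem~\ref{thm:expanders}). This identifies the threshold (Corollary~\ref{cor:threshold}).
\end{itemize}

\section{Background and Related Work}\label{sec:background}

\textbf{Entropic Curvature.} Lott and Villani~\cite{LV} and Sturm~\cite{sturm} express Ricci lower bounds as convexity of entropy along Wasserstein geodesics. Samson~\cite{samson} developed a version for graphs, and Rapaport and Samson~\cite{RS} bounded it from below by an optimization problem on balls of radius two. That local bound is the quantity called weak entropic curvature in~\cite{CA}. We use only its definition.

\medskip\noindent
\textbf{Curvature and Expanders.} Salez's theorem~\cite{salez}, on which~\cite{CA} is modelled, allows Ollivier or Bakry--\'Emery curvature $-o(1)$ and assumes the $\deg\log\deg$ condition. Its proof passes to local weak limits and gives no explicit negative threshold. M\"unch and Salez~\cite{MS} showed that expanders on $n$ vertices with non-negative Ollivier curvature have maximum degree at least of order $\log n/\log\log n$. Kamtue, Liu, M\"unch and Peyerimhoff~\cite{KLMP} excluded expanders under non-negative Erbar--Maas entropic curvature, which is a different notion from $\kappa_w$.

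\medskip\noindent
\textbf{Curvature and Volume Growth.} For bounded-degree graphs, Guo, Huang and Huang~\cite{GHH} derived volume doubling from non-negative Bakry--\'Emery curvature. Under non-negative Ollivier curvature, polynomial growth was proved for transitive graphs by Brena, Hutchcroft and M\"unch~\cite{BHM}, and in general by Bai, Cheng and Hua~\cite{BCH} and Ding, Liu and Zhou~\cite{DLZ}. Zhao~\cite{zhao} obtained the optimal exponent $\lfloor\Delta/2\rfloor$ for maximum degree $\Delta$.

The papers~\cite{BCH,DLZ} are the closest to ours in method. Sorting targets by their initial directions appears in~\cite[Section~5]{BCH}, where a distance median is used to halve the number of directions. The Pascal recursion in our proof of Theorem~\ref{thm:cone} appears in~\cite[Proposition~3.1]{DLZ}. Both papers require non-negative curvature and bounded degree. Here the recursion is driven by a counting inequality that tolerates negative $\kappa_w$, and the median is replaced by an inequality that involves only the number of edges (Lemma~\ref{lem:directions}). We know of no earlier exact negative threshold for expansion in terms of average degree, for any of these curvatures.

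\section{Entropic Curvature and Geodesic Cones}\label{sec:curv}

\paragraph{Notations and Assumptions.}
Graphs $\cG=(\cV,\cE)$ are finite, simple and undirected, without isolated vertices. They need not be connected. We write $d$ for the graph distance, $\rB_r(z)$ and $\rS_r(z)$ for the ball and sphere of radius $r$ about $z$, and $\vol(A)=\sum_{x\in A}\deg x$. The midpoints of $z$ and $w\in\rS_2(z)$ form the set $\rM(z,w)=\rS_1(z)\cap\rS_1(w)$. As in~\cite{CA}, curvature is taken with respect to counting measure and unit jump rates, for which the definition reads as follows.

\begin{definition}[Weak Entropic Curvature~\cite{RS,CA}]\label{def:kappa}
For $\alpha\colon\rS_1(z)\to[0,\infty)$, put
\[
\rJ_z(\alpha)=\sum_{w\in\rS_2(z)}|\rM(z,w)|\prod_{u\in\rM(z,w)}\alpha(u)^{2/|\rM(z,w)|}.
\]
Let $\rH(z)$ be the maximum of $\rJ_z$ over probability vectors. Then $\kappa_w(z)=-2\log\rH(z)\in(-\infty,\infty]$ and $\kappa_w(\cG)=\min_z\kappa_w(z)$.
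\end{definition}

For an integer $k\ge1$, set
\[
\kappa_k^*=-2\log(1+1/k).
\]
We call $z$ \emph{$k$-good} if $\kappa_w(z)>\kappa_k^*$, that is, if $\rH(z)<1+1/k$. A vertex of non-negative curvature is $k$-good for every $k$.

\begin{example}[Abelian Cayley Graphs; cf.~\cite{RS}]\label{ex:abelian}
In a Cayley graph of an abelian group, $u\mapsto w-u$ permutes $\rM(0,w)$. By the AM--GM inequality, the term of $w$ in $\rJ_0(\alpha)$ is at most $\sum_{u\in\rM(0,w)}\alpha(u)\alpha(w-u)$. Summing over $w$ gives $\rH(0)\le1$, so $\kappa_w(\cG)\ge0$.
\end{example}

\begin{definition}[Directions and Cones]
For $y$ in the component of $z$, the set of \emph{directions} from $z$ to $y$ is
\[
\rD(z,y)=\{u\in\rS_1(z):d(u,y)=d(z,y)-1\}.
\]
It is empty exactly when $y=z$. The \emph{cone} of radius $r$ over $T\subseteq\rS_1(z)$ is $\rC_r(z,T)=\{y\in\rB_r(z):\rD(z,y)\subseteq T\}$.
\end{definition}

\begin{theorem}[Cone Growth]\label{thm:cone}
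Suppose that every vertex of $\rB_r(z)$ is $k$-good. If $T\subseteq\rS_1(z)$ and $|T|\le j\le k$, then $|\rC_r(z,T)|\le\binom{r+j}{j}$. Consequently,
\begin{equation}\label{eq:thin}
\#\{y\in\rB_r(z):|\rD(z,y)|\le k\}\le(1+\deg z)^k\binom{r+k}{k},
\end{equation}
and $|\rB_r(z)|\le\binom{r+k}{k}$ if $\deg z\le k$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:cone}.
\end{proof}

The last assertion is a Bishop-type volume inequality in which the degree of the centre plays the role of the dimension. Equality holds at a corner of a large $k$-dimensional grid.

\section{Sharp Expansion Paradox}\label{sec:paradox}

The lazy random walk $\bP_\cG$ stays put with probability $1/2$ and otherwise moves to a uniform neighbour. Its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. For $0<\eps<1$, define
\[
\Phi_\cG(\eps)=\frac{\#\{i:\lambda_i(\cG)\ge1-\eps\}}{|\cV|},
\qquad
L(\eps)=\frac{\log(e/\eps)}{\sqrt\eps}.
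\]

\begin{theorem}[Sharp Expansion Paradox]\label{thm:main}
Let $k\ge1$ be an integer, and let $(\cG_n)$ be graphs in which
\[
\kappa_w(x)>-2\log(1+1/k)
\]
for all but $o(|\cV_n|)$ vertices $x$. Put $\bar d=\limsup_n 2|\cE_n|/|\cV_n|$. The following hold for every $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\bar d\le2k+2$, then $\liminf_n\Phi_{\cG_n}(\eps)>0$.
\item[(b)] If $\bar d<2k+2$, then $\liminf_n\Phi_{\cG_n}(\eps)\ge c\,L(\eps)^{-k}$, where $c>0$ depends only on $k$ and $\bar d$.
\item[(c)] For any $\bar d\le\infty$, if $\cG_n$ has at least $(\theta-o(1))|\cV_n|$ vertices of degree at most $k$, then $\liminf_n\Phi_{\cG_n}(\eps)\ge\theta\,(20L(\eps))^{-2k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The hypotheses of~\cite{CA} imply those of part (b) for all large $k$, so their statement is a special case. Part (c) shows that at curvature $-o(1)$ no moment of the degree is needed: it is enough that a positive proportion of the vertices have bounded degree. The exponent in (b) cannot be improved. Indeed, the tori $(\mathbb Z/n\mathbb Z)^k$ have degree $2k$, non-negative curvature, and eigenvalues $1-\frac1k\sum_{i=1}^k\sin^2(\pi j_i/n)$, so that $\limsup_n\Phi_{\cG_n}(\eps)=O_k(\eps^{k/2})$.

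In~\cite{CA}, a graph is called \emph{perfect} for $(\Delta,\rho)$ if it has maximum degree at most $\Delta$, $\lambda_2\le\rho$, and $\kappa_w\ge0$. A theorem that assumes $a>0$ does not cover all such graphs. The next result bounds their size, using a single vertex of small degree.

\begin{theorem}[Size of Perfect Graphs]\label{thm:size}
Let $\cG$ have minimum degree $\delta$, and suppose that $\kappa_w(\cG)>\kappa_\delta^*$ and $\lambda_2(\cG)\le\rho$ for some $\rho\in(0,1)$. Then
\[
|\cV|\le\bigl(20L(1-\rho)\bigr)^{2\delta}.
\]
In particular, $\kappa_w(\cG)\ge0$ and $\lambda_2(\cG)\le\rho$ force $\delta\ge c(\rho)\log|\cV|$ with $c(\rho)>0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:size}.
\end{proof}

The order $\log|\cV|$ is optimal. By the Alon--Roichman theorem~\cite{AR}, there are constants $C$ and $\rho<1$ such that, for all large $n$, the group $(\mathbb Z/2\mathbb Z)^n$ has a Cayley graph of degree at most $Cn$ with $\lambda_2\le\rho$. These graphs have $\kappa_w\ge0$ by Example~\ref{ex:abelian}.

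\section{Expanders at the Critical Curvature}\label{sec:critical}

Theorem~\ref{thm:main} tests Definition~\ref{def:kappa} only on vectors $\alpha$ that are constant on their support. One might therefore expect the full definition to exclude expanders well below $\kappa_k^*$. The following construction shows that it does not.

\begin{theorem}[Critical Expanders]\label{thm:expanders}
For every integer $k\ge1$ and every $\eta>0$, there are $\Delta<\infty$, $\rho<1$ and connected graphs $\cG_n$ of maximum degree at most $\Delta$ such that $|\cV_n|\to\infty$ and
\[
\lambda_2(\cG_n)\le\rho,\qquad \frac{2|\cE_n|}{|\cV_n|}\le2k+\eta,\qquad \kappa_w(\cG_n)\ge-2\log(1+1/k).
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:expanders}.
\end{proof}

The graphs are obtained from a cubic expander by replacing each edge with a long tube of width $k$, which fixes the average degree. Near its ends, each tube widens one vertex at a time and enters a dense random junction. The junction thickens towards its centre at a rate that offsets the three-way branching. The worst curvature is attained where a tube widens from $k$ to $k+1$, which is the step that Theorem~\ref{thm:cone} forbids above $\kappa_k^*$.

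\begin{corollary}[Exact Threshold]\label{cor:threshold}
For real numbers $\bar d>2$ and $a$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every sequence of graphs of average degree at most $\bar d$, with $\kappa_w(x)\ge a$ for all but $o(|\cV_n|)$ vertices, satisfies $\liminf_n\Phi_{\cG_n}(\eps)>0$ for all $\eps\in(0,1)$.
\item[(ii)] $a>2\log\bigl(1-1/\lceil\bar d/2\rceil\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $k=\lceil\bar d/2\rceil-1$, so that $2k<\bar d\le2k+2$ and (ii) reads $a>\kappa_k^*$. In that case Theorem~\ref{thm:main}(a) gives (i). If $a\le\kappa_k^*$, take the graphs of Theorem~\ref{thm:expanders} with $\eta=\bar d-2k$. They satisfy the hypotheses of (i), but $\Phi_{\cG_n}(\eps)=1/|\cV_n|\to0$ for $\eps<1-\rho$.
\end{proof}

The threshold is $2\log\frac12$ for $2<\bar d\le4$, then $2\log\frac23$ for $4<\bar d\le6$, and it is asymptotic to $-4/\bar d$. For rewiring, it is the best lower bound on $\kappa_w$ that large graphs with a given number of edges per vertex can have while keeping a uniform spectral gap.

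\section{Conclusion}

Sparse expansion becomes incompatible with weak entropic curvature at an explicit negative level, determined by the average degree and attained by bounded-degree expanders. Above that level, a positive proportion of the spectrum lies near $1$. Appendix~\ref{app:limitations} lists what remains open, including the logarithmic factor in the eigenvalue count and the threshold for regular graphs.

\appendix

\section{Proof of Theorem~\ref{thm:cone}}\label{app:cone}

For a non-empty set $T\subseteq\rS_1(z)$ and $u\in T$, define
\[
T_u=\{w\in\rS_2(z):u\in\rM(z,w)\subseteq T\}\subseteq\rS_1(u).
\]

\begin{lemma}[Propagation of Directions]\label{lem:step}
We have
\begin{equation}\label{eq:count}
\sum_{u\in T}|T_u|\le\rH(z)\,|T|^2.
\end{equation}
Moreover, for every $u\in T$ and $r\ge1$,
\begin{equation}\label{eq:split}
\rC_r(z,T)\subseteq\rC_r(z,T\setminus\{u\})\cup\rC_{r-1}(u,T_u).
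\end{equation}
\end{lemma}
\begin{proof}
Take $\alpha=\mathbf 1_T/|T|$. The term of $w$ in $\rJ_z(\alpha)$ equals $|\rM(z,w)|/|T|^2$ if $\rM(z,w)\subseteq T$, and vanishes otherwise. Counting the pairs $(u,w)$ with $u\in\rM(z,w)\subseteq T$ in two ways gives~\eqref{eq:count}.

Let $y\in\rC_r(z,T)$ and $t=d(z,y)$. If $u\notin\rD(z,y)$, then $y\in\rC_r(z,T\setminus\{u\})$. Otherwise $d(u,y)=t-1\le r-1$. Any $w\in\rD(u,y)$ then has $d(w,y)=t-2$, which forces $d(z,w)=2$. Every vertex of $\rM(z,w)$ is within distance $t-1$ of $y$, so $u\in\rM(z,w)\subseteq\rD(z,y)\subseteq T$. Hence $\rD(u,y)\subseteq T_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
We use induction on $r+j$, for all centres at once. If $r=0$ or $T=\emptyset$, the cone is $\{z\}$. Otherwise, by~\eqref{eq:count}, some $u\in T$ satisfies
\[
|T_u|\le\rH(z)|T|<|T|+|T|/k\le|T|+1.
\]
Since $|T_u|$ is an integer, $|T_u|\le j$. As $\rB_{r-1}(u)\subseteq\rB_r(z)$, the induction hypothesis applies to both cones on the right of~\eqref{eq:split}, and
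\[
|\rC_r(z,T)|\le\binom{r+j-1}{j-1}+\binom{r-1+j}{j}=\binom{r+j}{j}.
\]
There are at most $(1+\deg z)^k$ subsets of $\rS_1(z)$ of size at most $k$, which gives~\eqref{eq:thin}. The last assertion is the case $T=\rS_1(z)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with three lemmas, and then prove parts (c), (b) and (a) in turn. Throughout, $v_n=|\cV_n|$, and we use that $1\le L(\eps)\le e/\eps$.

\subsection{Exceptional Vertices}

When degrees are unbounded, a small set can be close to every vertex. A curvature bound outside the set prevents this.

\begin{lemma}[Locality]\label{lem:local}
For integers $\Delta,r\ge1$ there is $K=K(\Delta,r)$ with the following property. If $\rH\le2$ outside a set $U\subseteq\cV$, then all but at most $K|U|$ of the vertices $z$ with $\deg z\le\Delta$ satisfy $\rB_r(z)\cap U=\emptyset$ and $|\rB_r(z)|\le K$.
\end{lemma}
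\begin{proof}
If $x\notin U$, then~\eqref{eq:count} with $T=\rS_1(x)$ gives $|\rS_2(x)|\le2(\deg x)^2$. So each neighbour of $x$ has degree at most $\deg x+|\rS_2(x)|\le3(\deg x)^2$. Put $\Delta_0=\Delta$, $\Delta_{i+1}=3\Delta_i^2$ and $K=(1+\Delta_r)^r$.

Let $\deg z\le\Delta$. If $\rB_r(z)$ avoids $U$, all its vertices have degree at most $\Delta_r$, so $|\rB_r(z)|\le K$. Otherwise, a shortest path from $z$ to $U$ has length at most $r$ and meets $U$ only at its end. All its vertices, including the last, therefore have degree at most $\Delta_r$. At most $K$ such paths end at a given vertex of $U$.
\end{proof}

Below, $U$ is the set of vertices of $\cG_n$ that are not $k$-good, so that $|U|=o(v_n)$.

\subsection{Small Balls and Large Eigenvalues}

The operator $\bP=\bP_\cG$ is self-adjoint for $\langle f,g\rangle=\sum_xf(x)g(x)\deg x$, and
\begin{equation}\label{eq:dirichlet}
\langle f,(I-\bP)f\rangle=\frac12\sum_{\{x,y\}\in\cE}(f(x)-f(y))^2.
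\end{equation}
Given an orthonormal eigenbasis $(\varphi_i)$, let $\mu_z$ be the probability measure that puts mass $\varphi_i(z)^2\deg z$ at $\lambda_i$ for each $i$. Then
\begin{equation}\label{eq:average}
\Phi_\cG(\eps)=\frac1{|\cV|}\sum_z\mu_z([1-\eps,1]).
\end{equation}
The next lemma is a form of the classical Chebyshev polynomial argument; compare~\cite{carne,CFM}.

\begin{lemma}[Local Spectral Bound]\label{lem:spectral}
For every vertex $z$, integer $r\ge1$ and $\eps\in(0,1)$,
\[
\mu_z([1-\eps,1])\ge\frac1{\vol(\rB_r(z))}-4e^{-4r\sqrt\eps}\ge\frac1{|\rB_{r+1}(z)|^2}-4e^{-4r\sqrt\eps}.
\]
\end{lemma}
\begin{proof}
Let $Q_r$ be the Chebyshev polynomial of the first kind of degree $r$, and put
\[
q(\lambda)=Q_r\Bigl(\frac{2\lambda}{1-\eps}-1\Bigr)\Big/Q_r\Bigl(\frac{1+\eps}{1-\eps}\Bigr).
\]
The denominator is at least $\frac12\bigl(\frac{1+\sqrt\eps}{1-\sqrt\eps}\bigr)^r\ge\frac12e^{2r\sqrt\eps}$. Thus $q(1)=1$, $|q|\le1$ on $[0,1]$, and $|q|\le2e^{-2r\sqrt\eps}$ on $[0,1-\eps]$. The row $q(\bP)(z,\cdot)$ is supported in $\rB_r(z)$ and sums to $1$. By reversibility and Cauchy--Schwarz,
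\[
\mu_z([1-\eps,1])+4e^{-4r\sqrt\eps}\ge\int q^2\,d\mu_z=\sum_y\frac{\deg z}{\deg y}\,q(\bP)(z,y)^2\ge\frac{\deg z}{\vol(\rB_r(z))}.
\]
This gives the first inequality. The second holds because all neighbours of $\rB_r(z)$ lie in $\rB_{r+1}(z)$.
\end{proof}

\subsection{The Average Number of Directions}

\begin{lemma}[Directions versus Edges]\label{lem:directions}
In every graph, and for every $r\ge1$,
\[
\sum_{z\in\cV}\frac1{|\rB_r(z)|}\sum_{y\in\rB_r(z)}|\rD(z,y)|\le|\cE|.
\]
\end{lemma}
\begin{proof}
An edge $\{z,z'\}$ contributes $|A|/|\rB_r(z)|+|A'|/|\rB_r(z')|$ to the left side, where
\[
A=\{y\in\rB_r(z):z'\in\rD(z,y)\},\qquad A'=\{y\in\rB_r(z'):z\in\rD(z',y)\}.
\]
These are disjoint subsets of $\rB_r(z)\cap\rB_r(z')$, so the contribution is at most $1$.
\end{proof}

\subsection{Proof of Part (c)}\label{app:partc}

Write $L=L(\eps)$ and take $r=k\lceil3L\rceil$. Suppose that $\deg z\le k$ and that every vertex of $\rB_{r+1}(z)$ is $k$-good. By Theorem~\ref{thm:cone},
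\[
|\rB_{r+1}(z)|\le\Bigl(\frac{e(r+1+k)}{k}\Bigr)^k\le(6eL)^k.
\]
Also $e^{-4r\sqrt\eps}\le(\eps/e)^{12k}$, so that $4e^{-4r\sqrt\eps}(6eL)^{2k}\le4(36e^{-8})^k<\frac14$. Lemma~\ref{lem:spectral} now gives
\begin{equation}\label{eq:pointwise}
\mu_z([1-\eps,1])\ge\tfrac34(6eL)^{-2k}\ge(20L)^{-2k}.
\end{equation}
By Lemma~\ref{lem:local}, this applies to all but $o(v_n)$ of the vertices of degree at most $k$. We conclude by~\eqref{eq:average}.\qed

\subsection{Proof of Part (b)}

Put $\sigma=1-\bar d/(2k+2)>0$ and $\Delta=\lceil8(2k+2)/\sigma\rceil$. Fix $r\ge1$, and let $\phi(z)$ be the proportion of $y\in\rB_{2r}(z)$ with $|\rD(z,y)|\le k$. Lemma~\ref{lem:directions} gives $(k+1)\sum_z(1-\phi(z))\le|\cE_n|$, hence $\sum_z\phi(z)\ge(\sigma-o(1))v_n$. So at least $(\sigma/2-o(1))v_n$ vertices have $\phi(z)\ge\sigma/2$.

Discard those of degree greater than $\Delta$, of which there are at most $\sigma v_n/8$ for large $n$. Then discard those for which $\rB_{2r}(z)$ meets $U$, of which there are $o(v_n)$ by Lemma~\ref{lem:local}. For large $n$, a set $W$ of at least $\sigma v_n/4$ vertices remains. By~\eqref{eq:thin},
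\[
|\rB_{2r}(z)|\le b:=\frac2\sigma(1+\Delta)^k\binom{2r+k}{k}\qquad(z\in W).
\]
If $W\cap\rB_r(x)$ contains a vertex $z$, then it is contained in $\rB_{2r}(z)$. Therefore
\[
\sum_{z\in W}\vol(\rB_r(z))=\sum_x|W\cap\rB_r(x)|\deg x\le(2k+2)\,b\,v_n.
\]
At least half of the vertices of $W$ thus satisfy $\vol(\rB_r(z))\le8(2k+2)b/\sigma\le Cr^k$, where $C=C(k,\bar d)$. By Lemma~\ref{lem:spectral} and~\eqref{eq:average},
\[
\liminf_n\Phi_{\cG_n}(\eps)\ge\frac\sigma8\Bigl(\frac1{Cr^k}-4e^{-4r\sqrt\eps}\Bigr).
\]
Choose $A\ge k$, depending only on $k$ and $C$, with $4C(2A)^ke^{k-4A}\le\frac12$. Take $r=\lceil AL(\eps)\rceil\le2AL(\eps)$. Then
\[
4Cr^ke^{-4r\sqrt\eps}\le4C(2A)^k(\eps/e)^{4A-k}\le\tfrac12,
\]
and the lower limit is at least $\frac{\sigma}{16C}(2AL(\eps))^{-k}$.\qed

\subsection{Proof of Part (a)}

At $\bar d=2k+2$ the preceding count leaves no slack. We use a random Voronoi partition instead, and show that almost every edge lies inside a cell.

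Suppose that $\Phi_{\cG_n}(\eps)\to0$ along a subsequence, and restrict to it. For fixed $R\ge2$, Lemma~\ref{lem:spectral} and~\eqref{eq:average} show that all but $o(v_n)$ vertices satisfy
\begin{equation}\label{eq:big}
|\rB_R(z)|\ge\tfrac13e^{2(R-1)\sqrt\eps},
\end{equation}
because each exception has $\mu_z([1-\eps,1])\ge5e^{-4(R-1)\sqrt\eps}$.

\medskip\noindent\textbf{Step 1: Parameters.}
Put $\tau=\eps/(22(k+1))$ and $\Delta=\lceil(2k+3)/\tau\rceil$. Fix $R\ge2$ so large that $p=R^{-k-1}$ satisfies
\begin{equation}\label{eq:failure}
\exp\Bigl(-\frac p3e^{2(R-1)\sqrt\eps}\Bigr)+p\,(1+\Delta)^k\binom{R+k}{k}\le\tau,
\end{equation}
and let $K=K(\Delta,2R)$. Call $z$ \emph{typical} if $\deg z\le\Delta$, the ball $\rB_{2R}(z)$ avoids $U$ and has at most $K$ vertices, and~\eqref{eq:big} holds. By Markov's inequality and Lemma~\ref{lem:local}, at least $(1-2\tau)v_n$ vertices are typical for large $n$.

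\medskip\noindent\textbf{Step 2: The partition.}
Fix a total order on $\cV_n$, and mark each vertex independently with probability $p$. If $\rB_R(z)$ contains a marked vertex, let $c(z)$ be the marked vertex nearest to $z$, with ties broken by the order. The non-empty fibres of $c$ are the \emph{cells}. Call $z$ \emph{successful} if it is typical, $c(z)$ is defined, and $|\rD(z,c(z))|\ge k+1$.

A typical vertex is unsuccessful only if $\rB_R(z)$ has no mark, or if some $y\in\rB_R(z)$ with $|\rD(z,y)|\le k$ is marked. By~\eqref{eq:thin}, \eqref{eq:big} and~\eqref{eq:failure}, this has probability at most $\tau$. We may therefore fix a marking with at least $(1-3\tau)v_n$ successful vertices.

If $u\in\rD(z,c(z))$, then $c(z)$ is a nearest mark to $u$, and every nearest mark to $u$ is also nearest to $z$. Hence $c(u)=c(z)$. Each successful vertex thus supplies $k+1$ edges inside its cell. No edge is supplied twice, since it can come only from the endpoint farther from the mark. For large $n$, the number of edges not inside a cell is consequently at most
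\[
|\cE_n|-(k+1)(1-3\tau)v_n\le4(k+1)\tau v_n.
\]

\noindent\textbf{Step 3: Test functions.}
Let $\partial A$ be the set of edges with exactly one endpoint in $A$. The cells with $|\partial A|>\eps|A|$ contain at most $8(k+1)\tau v_n/\eps$ vertices in total. By the choice of $\tau$, at least $v_n/2$ successful vertices lie in the other cells. The cell of a successful vertex $z$ lies in $\rB_{2R}(z)$, so it has at most $K$ vertices. There are therefore at least $v_n/(2K)$ cells $A_i$ with $|\partial A_i|\le\eps|A_i|$. For $f=\sum_ia_i\mathbf 1_{A_i}$, formula~\eqref{eq:dirichlet} gives
\[
\langle f,(I-\bP)f\rangle\le\sum_ia_i^2|\partial A_i|\le\eps\langle f,f\rangle.
\]
By the min--max principle, $\Phi_{\cG_n}(\eps)\ge1/(2K)$ for all large $n$. This is a contradiction, since $K$ does not depend on $n$.\qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

Let $z$ have degree $\delta$, and let $0<\eps<1-\rho$. The only eigenvalue in $[1-\eps,1]$ is $1$, and it is simple. Hence $\mu_z([1-\eps,1])=\delta/\vol(\cV)\le1/|\cV|$. Every vertex is $\delta$-good, so~\eqref{eq:pointwise} applies with $k=\delta$ and gives $|\cV|\le(20L(\eps))^{2\delta}$. Now let $\eps\uparrow1-\rho$.\qed

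\section{Proof of Theorem~\ref{thm:expanders}}\label{app:expanders}

We use the existence of cubic expanders~\cite{HLW}: there are connected simple $3$-regular graphs $X_n$, with orders tending to infinity, such that $\sup_n\lambda_2(X_n)<1$. The construction has two integer parameters. We first choose $N>k$ large in terms of $k$, and then $\ell\ge k+4N$ large in terms of $k$, $N$ and $\eta$. Neither depends on $n$.

\subsection{Construction}

Define the profile
\[
\omega_i=2^{(k-i)(k-i+1)/(2k)}\quad(0\le i\le k),\qquad\omega_i=1\quad(i\ge k),
\]
and put $\beta=2^{1/(2k)}$. Since $(1+1/k)^k\ge2$, we have $\beta<1+1/k$. Since $\omega_i/\omega_{i+1}=2^{(k-i)/k}$ for $0\le i\le k$,
\begin{equation}\label{eq:profile}
\omega_0=2\omega_1,\qquad 1\le\frac{\sqrt{\omega_{i-1}\omega_{i+1}}}{\omega_i}\le\beta\quad(i\ge1).
\end{equation}

Let $Y$ be obtained from $X_n$ by inserting $2\ell$ vertices in each edge. The \emph{height} $h(x)\in\{0,\dots,\ell\}$ of a vertex of $Y$ is its distance to the nearest vertex of $X_n$. Write $\omega_x=\omega_{h(x)}$. Replace each $x$ by an independent set $F_x$, its \emph{fibre}, of size
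\[
|F_x|=\begin{cases}\lceil N\omega_x\rceil,&h(x)\le k,\\[2pt]\max\{k,\;N-\lfloor(h(x)-k)/4\rfloor\},&h(x)\ge k.\end{cases}
\]
For adjacent $x,y$ in $Y$, include each pair in $F_x\times F_y$ as an edge with probability $(\omega_x\omega_y)^{-1/2}$. This probability is $1$ when both heights are at least $k$. Near the vertices of $X_n$, the choice imitates the jump rates $\sqrt{\omega_y/\omega_x}$ that~\cite{CA} attaches to a general reference measure, although our graph is unweighted.

The vertices of $Y$ within distance $k+3$ of a given vertex of $X_n$ form a \emph{tripod}, on which $|F_x|=\lceil N\omega_x\rceil$. We sample the edges over one tripod independently, and copy the outcome to all the others.

Let $y$ be a vertex of the tripod, and let $x,x'$ be neighbours of $y$ in the tripod, possibly equal. For distinct $u\in F_x$ and $u'\in F_{x'}$, the number of common neighbours in $F_y$ is binomial with mean $N/\sqrt{\omega_x\omega_{x'}}+O(1)$. Here and below, asymptotic notation refers to $N\to\infty$ with $k$ fixed. By Hoeffding's inequality, a deviation of $N^{2/3}$ has probability at most $2e^{-cN^{1/3}}$, with $c=c(k)>0$. There are $O(N^2)$ choices of $(y,u,u')$. For large $N$ we can therefore fix an outcome in which all of them satisfy
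\begin{equation}\label{eq:codegree}
|\rS_1(u)\cap\rS_1(u')\cap F_y|=\bigl(1+O(N^{-1/3})\bigr)\frac N{\sqrt{\omega_x\omega_{x'}}}.
\end{equation}
This defines $\cG_n$. We next show that $\rH(z)\le1+1/k$ at every vertex $z$.

\subsection{Curvature in the Junctions}

Let $z\in F_x$ with $h(x)\le k+1$, so that the ball of radius two about $x$ in $Y$ lies in a tripod. Take a probability vector on $\rS_1(z)$, and add $N^{-2}$ to each entry. This does not decrease $\rJ_z$, and the resulting vector $\alpha$ has entries in $[N^{-2},2]$ and total mass $1+O(1/N)$. For each neighbour $y$ of $x$ in $Y$, let $b_y$ be the mass of $\alpha$ on $F_y\cap\rS_1(z)$. All error terms below are uniform in $z$ and $\alpha$, and sums over distinct indices run over ordered pairs. We use the AM--GM inequality in the form
\begin{equation}\label{eq:pairs}
\prod_{i=1}^qa_i^{2/q}\le\frac1{q(q-1)}\sum_{i\ne j}a_ia_j\qquad(q\ge2,\ a_i\ge0).
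\end{equation}
A vertex $w\in\rS_2(z)$ lies either in $F_x$, or in $F_{x'}$ for a unique path $x,y,x'$ in $Y$ with $x'\ne x$.

\medskip\noindent\textbf{Step 1: Targets in another fibre.}
For $w\in F_{x'}$, the set $\rM(z,w)$ lies in $F_y$ and has size $(1+o(1))N/\sqrt{\omega_x\omega_{x'}}$. By~\eqref{eq:pairs}, the term of $w$ in $\rJ_z(\alpha)$ is at most
\[
(1+o(1))\frac{\sqrt{\omega_x\omega_{x'}}}N\sum_{u\ne u'\in\rM(z,w)}\alpha(u)\alpha(u').
\]
By~\eqref{eq:codegree}, two distinct vertices of $F_y$ have $(1+o(1))N/\omega_y$ common neighbours in $F_{x'}$. So $F_{x'}$ contributes at most $(1+o(1))\,b_y^2\sqrt{\omega_x\omega_{x'}}/\omega_y$.

If $y$ has degree two in $Y$, there is one choice of $x'$, and the coefficient $\sqrt{\omega_x\omega_{x'}}/\omega_y$ is at most $\beta$ by~\eqref{eq:profile}. If $y$ has degree three, there are two choices, and their coefficients add up to $2\omega_1/\omega_0=1$. The targets outside $F_x$ thus contribute at most $(1+o(1))\beta\sum_yb_y^2$.

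\medskip\noindent\textbf{Step 2: Targets in the same fibre.}
Let $t\in\{2,3\}$ be the degree of $x$ in $Y$. For $w\in F_x\setminus\{z\}$, the set $\rM(z,w)$ is the disjoint union of $t$ sets $M_y\subseteq F_y$, each of size $(1+O(N^{-1/3}))N/\omega_x$. Let $g_y$ be the geometric mean of $\alpha$ on $M_y$. We have $|\log g_y|=O(\log N)$ and $|M_y|/|\rM(z,w)|=1/t+O(N^{-1/3})$. The term of $w$ is therefore
\begin{align*}
|\rM(z,w)|\prod_yg_y^{2|M_y|/|\rM(z,w)|}
&=(1+o(1))\frac{tN}{\omega_x}\prod_yg_y^{2/t}\\
&\le(1+o(1))\frac N{(t-1)\omega_x}\sum_{y\ne y'}g_yg_{y'}\\
&\le(1+o(1))\frac{\omega_x}{(t-1)N}\sum_{y\ne y'}\ \sum_{u\in M_y,\,u'\in M_{y'}}\alpha(u)\alpha(u').
\end{align*}
The second line is~\eqref{eq:pairs}, and the third bounds each $g_y$ by the arithmetic mean. A pair $u\in F_y$, $u'\in F_{y'}$ has $(1+o(1))N/\sqrt{\omega_y\omega_{y'}}$ common neighbours in $F_x$. So the targets in $F_x$ contribute at most
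\[
(1+o(1))\sum_{y\ne y'}\frac{\omega_x}{(t-1)\sqrt{\omega_y\omega_{y'}}}\,b_yb_{y'}\le(1+o(1))\sum_{y\ne y'}b_yb_{y'}.
\]
The last inequality follows from~\eqref{eq:profile}: the ratio $\omega_x/\sqrt{\omega_y\omega_{y'}}$ is at most $1$ when $t=2$, and equals $2$ when $t=3$.

\medskip
Adding the two steps gives $\rJ_z(\alpha)\le(1+o(1))\beta(\sum_yb_y)^2$, so $\rH(z)\le\beta+o(1)$. We fix $N$ so large that this is less than $1+1/k$.

\subsection{Curvature in the Tubes}

Let $z\in F_x$ with $h(x)\ge k+2$. The five consecutive fibres centred at $x$ have heights at least $k$, so neighbouring ones are completely joined. Their sizes $s_{-2},\dots,s_2$ are at least $k$. Along this part of a subdivided edge, each run of equal sizes has length at least four. The sequence $s_{-2},\dots,s_2$ therefore changes at most once, and by one. Orient it so that it is non-decreasing.

Let a probability vector $\alpha$ give masses $a$ and $b=1-a$ to the fibres in positions $-1$ and $1$. Put $A=a/s_{-1}$ and $B=b/s_1$. The AM--GM inequality within each of these fibres gives
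\[
\rJ_z(\alpha)\le\frac{s_{-2}}{s_{-1}}a^2+\frac{s_2}{s_1}b^2+(s_0-1)(s_{-1}+s_1)\bigl(A^{s_{-1}}B^{s_1}\bigr)^{2/(s_{-1}+s_1)}.
\]
If $s_{-1}=s_1$, then $s_0$ has the same value and the last term is at most $2ab$. Thus
\[
\rJ_z(\alpha)\le a^2+(1+1/k)b^2+2ab\le1+1/k.
\]
Otherwise $s_{-2}=s_{-1}=s$ and $s_1=s_2=s+1$ for some $s\ge k$, and $s_0-1\le s$. The AM--GM inequality, applied to $2s$ copies of $AB$ and one copy of $B^2$, bounds the last term by
\[
s\,(2sAB+B^2)=\frac{2s}{s+1}ab+\frac s{(s+1)^2}b^2\le2ab+\frac{b^2}k.
\]
Again $\rJ_z(\alpha)\le1+1/k$. This completes the proof that $\kappa_w(\cG_n)\ge\kappa_k^*$.

\subsection{Degrees and Expansion}

For a vertex $v$ of $X_n$, let $W_v$ be the union of the fibres over the vertices of $Y$ within distance $\ell$ of $v$. These sets have equal size, at least $3k\ell$, and they partition $\cV_n$. All degrees are at most $\Delta=3\lceil N\omega_0\rceil$. The number of vertices of $W_v$ whose degree differs from $2k$ is bounded in terms of $k$ and $N$ alone. The average degree therefore tends to $2k$ as $\ell\to\infty$, and we fix $\ell$ so that it is at most $2k+\eta$.

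Each $W_v$ induces a connected subgraph. Indeed, by~\eqref{eq:codegree}, two vertices in a fibre over the tripod have a common neighbour in each adjacent fibre over the tripod, and the remaining fibres are attached by complete bipartite graphs. Moreover, an edge joins $W_v$ to $W_{v'}$ whenever $v$ and $v'$ are adjacent in $X_n$. In particular, $\cG_n$ is connected.

Given $f\colon\cV_n\to\mathbb R$, write $\mathcal D(f)=\sum_{\{x,y\}\in\cE_n}(f(x)-f(y))^2$. Choose $z_v\in W_v$, put $g(v)=f(z_v)$, and let $\bar g$ be the mean of $g$. Apply Cauchy--Schwarz along paths inside $W_v$ and inside $W_v\cup W_{v'}$. These sets have size independent of $n$, and $X_n$ is cubic, so
\[
\sum_v\sum_{z\in W_v}(f(z)-g(v))^2\le C_1\mathcal D(f),\qquad
\sum_{\{v,v'\}\in\cE(X_n)}(g(v)-g(v'))^2\le C_1\mathcal D(f).
\]
The second bound and the spectral gap of $X_n$ give $\sum_v(g(v)-\bar g)^2\le C_2\mathcal D(f)$. Together with the first bound, this yields
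\[
\sum_{z\in\cV_n}(f(z)-\bar g)^2\deg z\le C_3\mathcal D(f).
\]
None of these constants depends on $n$ or $f$. By~\eqref{eq:dirichlet}, $\lambda_2(\cG_n)\le1-1/(2C_3)$.\qed

\section{Limitations and Open Directions}\label{app:limitations}

\paragraph{(L1) The eigenvalue count.}
Theorem~\ref{thm:main}(b) differs from the count on tori by a factor of order $\log^k(e/\eps)$, and we do not know whether this factor can be removed. We give no explicit rate at $\bar d=2k+2$, and we do not claim that the exponent $2k$ in part (c) is optimal.

\paragraph{(L2) Average versus maximum degree.}
The critical expanders have maximum degree much larger than their average degree. Theorem~\ref{thm:main} applies to regular graphs, but the threshold within that class may be lower.

\paragraph{(L3) Scope.}
All results concern the local quantity $\kappa_w$ for counting measure and unit rates. They give no upper bound on the global entropic curvature of~\cite{CA}, for which $\kappa_w$ is only a lower bound.

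\end{document}
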